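\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\parskip\smallskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ent}{\operatorname{in}}
\newcommand{\ext}{\operatorname{out}}
\allowdisplaybreaks

\begin{document}

\title{\Large\bf Exact Laplace transform asymptotics and large deviation
principles for longest runs in Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the longest runs of an irreducible, finite or countable, Markov
chain in finitely many disjoint finite sets of states, on each of which the
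transition matrix is primitive. We determine their joint moment generating
function up to a factor $1+o(1)$. Nonnegative arguments are covered for every
irreducible chain. All real arguments are covered if the chain is finite, or
transient, or has hitting and return times with all moments. This sharpens and
extends the logarithmic asymptotics known for Bernoulli trials and two-state
chains, and shows that the critical regime splits into three. We also obtain
the large deviation principles for longest sojourn times that Konstantopoulos,
Liu and Yang asked for: on the linear scale for every irreducible chain, and on
the logarithmic scale under the moment condition.

\vspace*{2mm}
\noindent{\footnotesize{\em AMS subject classification.}
Primary 60F10, 60J10, 44A10; secondary 60G70.\\
{\em Keywords and phrases.} Longest run, Markov chain, Laplace transform,
large deviation principle, local time, critical window.}
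\end{abstract}

\section{Introduction}

The length $L(n)$ of the longest run of heads in $n$ tosses of a coin with head
probability $p$ is a classical object. By the law of Erd\H{o}s and R\'enyi
\cite{ER} it grows like $\log_{1/p}n$, its nominal value. Its fluctuations are
those of a Gumbel variable rounded to an integer; see Gordon, Schilling and
Waterman \cite{GSW}. The study of the same quantity for a two-state Markov
chain goes back at least to Samarova \cite{Sam}.

Exponential moments of $L(n)$ can be dominated by much longer runs.
Konstantopoulos, Liu and Yang \cite[Theorem 1]{KLY} found three regimes:
\begin{equation}\label{old}
\ln\E e^{\lambda L(n)}\sim
\begin{cases}
\lambda\log_{1/p}n,&\lambda<\ln(1/p),\\
2\lambda\log_{1/p}n,&\lambda=\ln(1/p),\\
(\lambda-\ln(1/p))\,n,&\lambda>\ln(1/p).
\end{cases}
\end{equation}
They derived two large deviation principles (LDPs), and asked for LDPs for the
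vector of longest sojourn times of a finite or countable Markov chain, and for
its largest coordinate. Liu and Yang \cite{LY18} carried the study of the
moment generating function and of large deviations over to the longest success
run of a two-state chain. General LDPs for these two models are in
\cite{LY16,LZ}, and a restriction on the transition probabilities was removed
in \cite{LM}. In another line of work, Louchard and Prodinger \cite{LP} use
Laplace and Mellin transforms of the rounded Gumbel law to compute moments and
their periodic fluctuations; see also \cite{PW}. The factors of the function
$\Psi$ below are transforms of that kind.

Our aim is to remove the logarithm from \eqref{old}, and to do so for the joint
transform of several longest runs of a countable Markov chain. Both the joint
setting and the infinite state space produce growth rates that do not occur in
\eqref{old}.

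Let $X_1,X_2,\ldots$ be an irreducible Markov chain on a finite or countable
set $S$ with at least two points. Its transition matrix is $P$ and its initial
law is arbitrary. A \emph{block} is a nonempty finite proper subset of $S$ on
which the restriction of $P$ is primitive. The basic example is a single state
$x$ with $P(x,x)>0$. Fix a finite nonempty family $(S_i)_{i\in A}$ of disjoint
blocks. A \emph{run} in $S_i$ is a maximal interval of times spent in $S_i$.
Let $L_i(n)$ be the length of the longest such run in the word
$X_1\cdots X_n$, or $0$ if there is none. We study
\[
M_n(\lambda)=\E\exp\Big\{\sum_{i\in A}\lambda_iL_i(n)\Big\},
\qquad\lambda\in\R^A .
\]
Let $P_i$ be the restriction of $P$ to $S_i$ and $p_i\in(0,1)$ its Perron
eigenvalue. Put
\[
q_i=1-p_i,\qquad\kappa_i=\ln(1/p_i),\qquad
\Pi_i=\lim_{k\to\infty}p_i^{-k}P_i^k,\qquad
\theta=\max_{i\in A}p_ie^{\lambda_i}.
\]
The matrix $\Pi_i$ has positive entries. If $\theta<1$, let $R=\emptyset$.
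Otherwise let $R$ be the set of indices attaining the maximum. In both cases put
\[
r=|R|,\qquad B=A\setminus R,\qquad\sigma=\sum_{i\in B}\lambda_i/\kappa_i .
\]

Two sets of constants enter the answer. For the first, suppose that
$\theta\le1$ and that the chain is recurrent. Let $\pi$ be an invariant
measure, of mass one in the positive recurrent case. Put
$\omega_i=\sum_{a,b\in S_i}\pi(a)\Pi_i(a,b)$, which is $\pi(x)$ when
$S_i=\{x\}$. For $u>0$ define a rounded Gumbel law on $\Z$ by
\[
\gamma_{i,u}(k)=\exp(-q_i\omega_iup_i^{k})-\exp(-q_i\omega_iup_i^{k-1}),
\]
and set
\[
\Psi(u)=\prod_{i\in B}\ \sum_{k\in\Z}e^{\lambda_ik}\gamma_{i,u}(k),
\qquad D=\prod_{i\in R}\frac{q_i^2\omega_i}{p_i}.
\]
Since $\gamma_{i,u/p_i}(k+1)=\gamma_{i,u}(k)$, we have
$\Psi(u)=u^\sigma\Phi(\ln u)$, where $\Phi$ is a product of positive continuous
periodic functions. So $\Phi$ is almost periodic and has a mean value
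$\overline\Phi=\lim_{T\to\infty}T^{-1}\int_0^T\Phi(t)\,dt>0$.

For the second set, the chain and $\theta$ are arbitrary. Fix $\ell\ge1$ such
that every $P_i^{\ell-1}$ has positive entries. The \emph{type} of a run is the
pair $(a,b)$ of its first and last states. Let $J_i(m)$ count the runs of
length exactly $\ell$ in $S_i$ in the word $X_1\cdots X_m$, a run of type
$(a,b)$ having weight
\[
w_i(a,b)=\frac{\Pi_i(a,b)}{p_i\,P_i^{\ell-1}(a,b)} .
\]
When the blocks are single states we may take $\ell=1$, and then $p_iJ_i(m)$ is
the number of isolated visits. Define
\begin{equation}\label{am}
a_m=\E\Big[\prod_{i\in R}J_i(m)\prod_{i\in B}e^{\lambda_iL_i(m)}\Big],
\qquad K(\lambda)=\sum_{m\ge1}\theta^{\,r\ell-m}a_m .
\end{equation}

Finally, fix a state $o$. For negative arguments we use the following
condition, which holds for every finite chain and implies positive recurrence.
\begin{itemize}
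\item[(M)] The time $\inf\{t\ge2:X_t=o\}$ has finite moments of all orders,
both under the given initial law and when $X_1=o$.
\end{itemize}
We write $x_n\sim y_n$ if the ratio tends to one, and $x_n\asymp y_n$ if it
eventually stays between two positive constants. Inequalities between vectors
are coordinatewise.

\begin{theorem}\label{main}
Let the chain be positive recurrent. In (i) and (ii), assume that
$\lambda\ge0$ or that {\rm(M)} holds.

\noindent(i) Subcritical regime: for $\theta<1$,
\[
M_n(\lambda)\sim\Psi(n)=n^\sigma\Phi(\ln n).
\]
(ii) Critical regime: for $\theta=1$,
\[
M_n(\lambda)\sim\frac1{(r-1)!}\times
\begin{cases}
\displaystyle D\,n^{2r}\int_0^1u^r(1-u)^{r-1}\Psi(nu)\,du,&r+\sigma>-1,\\[3mm]
D\,\overline\Phi\;n^{r-1}\ln n,&r+\sigma=-1,\\[1mm]
K(\lambda)\,n^{r-1},&r+\sigma<-1.
\end{cases}
\]
(iii) Supercritical regime: for $\theta>1$,
\[
M_n(\lambda)\sim K(\lambda)\,\frac{n^{r-1}}{(r-1)!}\,\theta^n .
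\]
Wherever $K(\lambda)$ appears, it is positive and finite.
\end{theorem}

For the remaining chains, time has to be replaced by local time. Let
\[
V_n=1+\#\{t\le n:X_t=o\},\qquad G(n)=\sum_{t=0}^{n-1}P^t(o,o).
\]
No regularity of $G$ is assumed in the next result.

\begin{theorem}\label{null}
(i) Let the chain be null recurrent, let $\lambda\ge0$, and put
$U_n=V_n/\pi(o)$. Then
\[
M_n(\lambda)\sim
\begin{cases}
\E\Psi(U_n),&\theta<1,\\[1mm]
\displaystyle D\sum_{m=1}^n\frac{(n-m)^{r-1}}{(r-1)!}\,
\E\big[U_m^r\Psi(U_m)\big],&\theta=1.
\end{cases}
\]
In both cases $M_n(\lambda)\asymp n^rG(n)^{r+\sigma}$.

\noindent(ii) Let the chain be transient and let $\lambda\in\R^A$ satisfy
$\theta\le1$. Then $a_m$ has a limit $a_\infty\in(0,\infty)$, and
$M_n(\lambda)\sim a_\infty n^r/r!$.

\noindent(iii) Theorem \ref{main}(iii) holds for every irreducible chain.
\end{theorem}

For a coin, Theorem \ref{main} turns \eqref{old} into the following.

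\begin{corollary}\label{coin}
For Bernoulli trials with $0<p=1-q<1$,
\[
\E e^{\lambda L(n)}\sim
\begin{cases}
\displaystyle\sum_{k\in\Z}e^{\lambda k}
\big(e^{-nqp^{k+1}}-e^{-nqp^k}\big),&\lambda<\ln(1/p),\\[4mm]
q^2n^2/2,&\lambda=\ln(1/p),\\[2mm]
\displaystyle\Big(\frac{pe^\lambda-p}{pe^\lambda-1}\Big)^2(pe^\lambda)^n,
&\lambda>\ln(1/p).
\end{cases}
\]
\end{corollary}

\begin{remark}
The three critical cases already occur for a fair coin. Let $L_1(n)$ and
$L_0(n)$ be its longest runs of heads and of tails, and let $s>-1$. Then
$\E\,2^{L_1(n)-sL_0(n)}$ has order $n^{2-s}$ if $s<2$, order $\ln n$ if $s=2$,
and order $1$ if $s>2$. The product of the two marginal transforms has order
$n^{2-s}$ throughout.
\end{remark}

\begin{remark}
The factor $2$ in \eqref{old} reflects positive recurrence. For one block the
critical transform has order $nG(n)$: the first factor counts the possible
lengths of the long run, and the second its possible positions. For the longest
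stay at the origin of a lazy simple random walk on $\Z^d$, this is $n^{3/2}$ if
$d=1$, $n\ln n$ if $d=2$, and $n$ if $d\ge3$.
\end{remark}

\begin{remark}\label{needM}
Negative arguments do require a hypothesis. Let $\{o\}$ be the only block and
$X_1=o$. Then $M_n(\lambda)\ge e^\lambda\,\P(X_2,\ldots,X_n\ne o)$. If Theorem
\ref{main}(i) holds for all $\lambda<0$, this probability decays faster than
any power of $n$, which is (M).
\end{remark}

The next three corollaries answer the question on Markov chains in
\cite[Section 6]{KLY}. In the first two, the family of disjoint blocks may also
be countably infinite, with the product topology on $\R^A$. In particular, it
may consist of all single states $x$ with $P(x,x)>0$. At any other state the
longest sojourn is at most one.

\begin{corollary}[LDP near the nominal value]\label{near}
Under {\rm(M)}, the vector $(L_i(n)/\log_{1/p_i}n)_{i\in A}$ satisfies an LDP
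with speed $\ln n$. The good rate function is $\sum_i(y_i-1)$ if all
$y_i\ge1$, and $+\infty$ otherwise.
\end{corollary}

\begin{corollary}[LDP away from the nominal value]\label{far}
For every irreducible chain, the vector $(L_i(n)/n)_{i\in A}$ satisfies an LDP
with speed $n$. The good rate function is $\sum_i\kappa_iy_i$ if $y\ge0$ and
$\sum_iy_i\le1$, and $+\infty$ otherwise.
\end{corollary}

Let $L^*(n)$ be the longest sojourn in any single state up to time $n$. When
$S$ is infinite the supremum is not continuous in the product topology, so the
contraction principle does not apply to $L^*(n)$. A direct argument gives the
following.

\begin{corollary}\label{sup}
Suppose that $p_*:=\sup_xP(x,x)>0$.

\noindent(i) For every irreducible chain, $L^*(n)/n$ satisfies an LDP with
speed $n$ and rate function $y\ln(1/p_*)$ on $[0,1]$, $+\infty$ elsewhere.

\noindent(ii) If $p_*<1$ and {\rm(M)} holds, then $L^*(n)/\log_{1/p_*}n$
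satisfies an LDP with speed $\ln n$ and rate function $y-1$ on $[1,\infty)$,
$+\infty$ elsewhere.
\end{corollary}

The proofs rest on two arguments. The first shrinks the longest runs in the
blocks indexed by $R$, and so reduces $M_n(\lambda)$ to a convolution of the
sequence $(a_m)$. It is a form of the big jump picture familiar from
condensation in renewal models; see \cite{God}. The second shows that the other
longest runs are asymptotically independent of the local time, apart from
their dependence on the number of runs available. It uses the classical idea
that a sum with finite mean hardly depends on its largest terms; compare
\cite{CT}.

Section \ref{LTA} contains the proofs of the two theorems and of Corollary
\ref{coin}. The LDPs are proved in Section \ref{LDP}. Section \ref{EF}
describes the critical window and the tilted law, and Section \ref{OP} lists
what is not covered. Below, $c$ and $C$ are positive constants which may depend
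on the chain, the blocks and $\lambda$, and $|k|$ is the sum of the coordinates
of a nonnegative vector $k$.

\section{Laplace transform asymptotics}\label{LTA}

We first count runs and bound moments. We then find the asymptotics of $a_n$,
which settles the subcritical case, because $a_n=M_n(\lambda)$ when
$R=\emptyset$. The critical and supercritical cases follow from the shrinking
argument.

All runs of the infinite trajectory are almost surely finite. Replace each run
in a block by its type, keep the letters outside the blocks, and call the
resulting sequence the \emph{skeleton}. By the Markov property, the run lengths
are independent given the skeleton, and a run of type $\tau=(a,b)\in S_i^2$ has
the length law
\[
\P(\xi_\tau=k)=P_i^{k-1}(a,b)/\Gamma_\tau\quad(k\ge1),
\qquad\Gamma_\tau=\sum_{j\ge0}P_i^j(a,b).
\]
So we may take independent i.i.d.\ sequences $(\xi_{\tau,j})_{j\ge1}$ with these
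laws, independent of the skeleton, such that the $j$th run of type $\tau$ has
length $\xi_{\tau,j}$. Primitivity gives
\begin{equation}\label{tail}
c\,p_i^k\le\P(\xi_\tau>k)\le C\,p_i^k,\qquad k\ge0 .
\end{equation}
Let $N_\tau(n)$ be the number of runs of type $\tau$ of the infinite trajectory
which start by time $n$, and let $N(n)=\sum_\tau N_\tau(n)$. Note that
$J_i(n)\le CN(n)\le Cn$.

By irreducibility and the choice of $\ell$, some initial word of positive
probability contains a completed run of length $\ell$ in every block. Hence
there is an event $\Omega_0$ such that
\begin{equation}\label{word}
\P(\Omega_0)>0,\qquad
J_i(m)\ge c\ \text{ on $\Omega_0$, for all $i\in A$ and all large $m$.}
\end{equation}

For a recurrent chain and $\tau=(a,b)\in S_i^2$, put
\[
\ent(a)=\sum_{y\notin S_i}\pi(y)P(y,a),\qquad
\ext(b)=\sum_{y\notin S_i}P(b,y),\qquad
\rho_\tau=\ent(a)\,\Gamma_\tau\ext(b).
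\]
As vectors on $S_i$, $\ent=\pi(I-P_i)$ and $\ext=(I-P_i)\mathbf 1$. Since
$P_i\Pi_i=\Pi_iP_i=p_i\Pi_i$, we get
\begin{equation}\label{rates}
\sum_{a,b\in S_i}\ent(a)\Pi_i(a,b)\ext(b)=q_i^2\omega_i,\qquad
\sum_{\tau\in S_i^2}\rho_\tau\P(\xi_\tau>k)\sim q_i\omega_ip_i^k
\quad(k\to\infty).
\end{equation}
To treat all recurrent chains together, put $U_n=n$ in the positive recurrent
case and keep $U_n=V_n/\pi(o)$ in the null recurrent case. In the former case
$G(n)\asymp n$. The first lemma collects standard facts.

\begin{lemma}\label{count}
(a) For each integer $k\ge1$, $\E V_n^k+\E N(n)^k=O(G(n)^k)$.

\noindent(b) If the chain is recurrent, then $U_n/G(n)$ and $G(n)/U_n$ are
tight, and almost surely
\[
N_\tau(n)/U_n\to\rho_\tau,\qquad J_i(n)/U_n\to q_i^2\omega_i/p_i .
\]
(c) If {\rm(M)} holds and $\rho_\tau>0$, there is $\epsilon>0$ such that
$\P(N_\tau(n)\le\epsilon n+1)=O(n^{-\beta})$ for every $\beta$.
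\end{lemma}

\begin{proof}
(a) Expand the $k$th power of the number of visits to a state $y$ by time $n$,
and order the times. The Markov property bounds its mean by
$k!\,(\sum_{t<n}P^t(y,y))^k$. The last sum is $O(G(n))$, because
$P^{s+t+s'}(o,o)\ge P^s(o,y)P^t(y,y)P^{s'}(y,o)$. It remains to note that
$N(n)$ is at most the number of visits to the finite set $\bigcup_iS_i$.

(b) Tightness is clear in the positive recurrent case. Otherwise, $V_n/G(n)$ is
tight by (a), and for the reciprocal we use the truncation argument of
\cite{Eri}. Let $\zeta_1,\zeta_2,\ldots$ be the times between successive visits
to $o$. The first $k$ with $\zeta_1+\cdots+\zeta_k\ge n$ has mean $G(n)$, so
Wald's identity gives $G(n)\,\E(\zeta_1\wedge n)\le2n$. Therefore
\[
\P(V_n\le k)\le\P(\text{no visit to $o$ by time $n/2$})
+\P\Big(\sum_{j\le k}(\zeta_j\wedge n)>\frac n2\Big)
\le o(1)+\frac{4k}{G(n)} .
\]

For the limits we use the ratio ergodic theorem for irreducible recurrent
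chains \cite{HR}: if a function $\phi$ of the path is integrable under
$\P_\pi=\sum_x\pi(x)\P(\,\cdot\mid X_1=x)$, then
$U_n^{-1}\sum_{t\le n}\phi(X_t,X_{t+1},\ldots)\to\int\phi\,d\P_\pi$ almost
surely. Up to bounded errors, $N_\tau(n)$ and $J_i(n)$ are such sums. The
integrals are $\rho_\tau$ and
$\sum_{a,b}\ent(a)P_i^{\ell-1}(a,b)\ext(b)\,w_i(a,b)$. The latter equals
$q_i^2\omega_i/p_i$ by \eqref{rates}.

(c) Some path from $o$ to $o$ of positive probability enters $S_i$, makes a run
of type $\tau$, and leaves. Say it consists of $d$ excursions from $o$, and
divide the excursions of the chain into groups of $d$. For small $\epsilon'$,
the first $\lfloor\epsilon'n\rfloor$ groups are completed by time $n$, except
with probability $O(n^{-\beta})$ for every $\beta$. This follows from (M) and
the Marcinkiewicz--Zygmund inequality. The number of these groups that coincide
with the chosen path is binomial. For small $\epsilon$ it exceeds
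$\epsilon n+1$, except with exponentially small probability.
\end{proof}

For $Q\subset R$ write
\[
Y_n=\prod_{i\in B}e^{\lambda_iL_i(n)},\qquad
Z_n^Q=Y_n\prod_{i\in Q}J_i(n),\qquad\text{so that}\quad a_n=\E Z_n^R .
\]
We call $\lambda$ \emph{admissible} if $\theta\le1$ and, in addition,
$\lambda\ge0$, or (M) holds, or the chain is transient. In that case
$\lambda_i<\kappa_i$ for all $i\in B$.

\begin{lemma}\label{mom}
If $\lambda$ is admissible, there is $\delta>0$ such that
$\|Z_n^Q\|_{1+\delta}\le C\,G(n)^{|Q|+\sigma}$ for all $Q\subset R$ and
$n\ge1$.
\end{lemma}

\begin{proof}
The conditions $\lambda_i<\kappa_i$, $i\in B$, survive multiplication of the
$\lambda_i$ by a number slightly larger than one. By H\"older's inequality and
Lemma \ref{count}(a), it is therefore enough to show $\E Y_n\le Cg^\sigma$,
where $g=G(n)$.

For $\tau\in S_i^2$ and $u\ge1$ let $W_\tau(u)=\max_{j\le u}\xi_{\tau,j}$. By
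\eqref{tail},
\[
\P(W_\tau(u)>k)\le Cup_i^k,\qquad\P(W_\tau(u)\le k)\le\exp(-cup_i^k).
\]
Summing the first bound over $k>\log_{1/p_i}u$ and the second over the
remaining $k$ gives
\begin{equation}\label{maxmom}
\E e^{sW_\tau(u)}\le C_s\,u^{s/\kappa_i},\qquad-\infty<s<\kappa_i .
\end{equation}

Suppose first that $\lambda\ge0$. If $N(n)<jg$, then
$L_i(n)\le\max_{\tau\in S_i^2}W_\tau(jg)$, and these maxima are independent for
different $i$. For $\alpha>1$ close to one, H\"older's inequality and
\eqref{maxmom} give
\[
\E Y_n\le C\sum_{j\ge1}(jg)^\sigma\,
\P\big(N(n)\ge(j-1)g\big)^{1-1/\alpha}\le Cg^\sigma ,
\]
where the last step uses Lemma \ref{count}(a). For a transient chain $g$ is
bounded, and the factors with $\lambda_i<0$ may be dropped.

Finally assume (M). Choose $\tau\in S_i^2$ with $\rho_\tau>0$. For every $s<0$
and large $n$, Lemma \ref{count}(c) and \eqref{maxmom} give
\[
\E e^{sL_i(n)}\le\E e^{sW_\tau(\epsilon n)}+\P(N_\tau(n)\le\epsilon n+1)
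=O(n^{s/\kappa_i}).
\]
Apply H\"older's inequality to $Y_n$, with an exponent close to one for the
product of the factors with $\lambda_i\ge0$, and a large exponent for each of
the other factors.
\end{proof}

\begin{lemma}\label{sub}
Let $\lambda$ be admissible. If the chain is recurrent, then
\[
a_n\sim D\,\E\big[U_n^r\Psi(U_n)\big]\asymp G(n)^{r+\sigma}.
\]
If it is transient, then $a_n\to a_\infty\in(0,\infty)$.
\end{lemma}

\begin{proof}
For a transient chain, $Z_n^R$ is eventually constant almost surely, and it is
uniformly integrable by Lemma \ref{mom}. The limit of $a_n$ is positive by
\eqref{word}. Assume now recurrence, so that $g=G(n)\to\infty$.

\emph{Step 1: a clock that is independent of the long runs.}
Let $h=\sqrt{\ln g}$ and
$\xi^+_{\tau,j}=\xi_{\tau,j}\mathbf 1\{\xi_{\tau,j}>h\}$. If
$\xi_{\tau,j}\le h$, put $\xi^\circ_{\tau,j}=\xi_{\tau,j}$. Otherwise draw
$\xi^\circ_{\tau,j}$ afresh from the law of $\xi_\tau$ given $\xi_\tau\le h$.
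The conditional law of $\xi^\circ_{\tau,j}$ does not depend on the value of
$\xi^+_{\tau,j}$. So the family $\xi^+$ is independent of the pair formed by the
skeleton and the family $\xi^\circ$.

Let $N^\circ$ be the number of runs started by time $n$ when the skeleton is
given the lengths $\xi^\circ$. This change can only advance starting times. It
advances the start of run number $N(n)+1$ by at most
\[
d_n=\sum_\tau\sum_{j\le N(n)}\xi^+_{\tau,j}.
\]
Starting times are distinct integers, so $N(n)\le N^\circ\le N(n)+d_n$. Since
$N(n)/g$ is tight and $\E\xi^+_{\tau,1}\to0$, we have $d_n/g\to0$ in
probability. Put $U^\circ=(1+N^\circ)/\sum_\tau\rho_\tau$. By Lemma
\ref{count}(b),
\begin{equation}\label{clock}
U^\circ/U_n\to1\ \text{ in probability},\qquad
U^\circ\text{ is independent of }\xi^+ .
\end{equation}

\emph{Step 2: the longest runs.} Let
\[
W_i^+(u)=\max\{\xi^+_{\tau,j}:\ \tau\in S_i^2,\ 1\le j\le\rho_\tau u\},
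\qquad\max\emptyset=0 .
\]
These variables are independent for different $i$. For $u\ge\sqrt g$ and
integers $k=\log_{1/p_i}u+O(1)$ we eventually have $k>h$, and \eqref{rates}
gives
\[
\P(W_i^+(u)\le k)
=\prod_{\tau\in S_i^2}\big(1-\P(\xi_\tau>k)\big)^{\lfloor\rho_\tau u\rfloor}
=\exp(-q_i\omega_iup_i^k)+o(1).
\]
The laws $\gamma_{i,u}$, centred at $\log_{1/p_i}u$, are tight. So the law of
$(W_i^+(u))_{i\in B}$ is within $o(1)$ of
$\gamma_u:=\bigotimes_{i\in B}\gamma_{i,u}$ in total variation, uniformly in
$u\ge\sqrt g$.

Fix a small $\epsilon>0$. The following three statements hold with probability
tending to one. First, for each type with $\rho_\tau>0$, both $N_\tau(n)-1$ and
$N_\tau(n)$ lie between $(1-\epsilon)\rho_\tau U^\circ$ and
$(1+\epsilon)\rho_\tau U^\circ$. Second, $W_i^+((1-\epsilon)U^\circ)>h$. Third,
the run containing time $1$, if any, has length at most $h$; this is the only
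run that can have a type with $\rho_\tau=0$. At most one run is unfinished at
time $n$, so these statements imply
\[
W_i^+((1-\epsilon)U^\circ)\le L_i(n)\le W_i^+((1+\epsilon)U^\circ).
\]
Condition on $U^\circ$. By \eqref{clock} and the exchangeability of each
sequence $(\xi^+_{\tau,j})_j$, the two outer terms differ with probability at
most $2\epsilon|S_i|^2+o(1)$. As $\epsilon$ is arbitrary,
\begin{equation}\label{equal}
\P\big(L_i(n)=W_i^+(U^\circ)\text{ for all }i\in B\big)\to1 .
\end{equation}

\emph{Step 3: expectations.} For $T>0$ put
\[
\phi_{n,T}(u)=\sum_{k\in\Z^B}\gamma_u(k)\,
\Big(T\wedge g^{-r-\sigma}Du^r\prod_{i\in B}e^{\lambda_ik_i}\Big).
\]
By Lemma \ref{count}(b) and \eqref{clock},
$(U^\circ)^{-r}\prod_{i\in R}J_i(n)\to D$ in probability. Together with Step 2
and the independence in \eqref{clock}, this yields
\[
\E\big[T\wedge g^{-r-\sigma}Z_n^R\big]
=\E\phi_{n,T}(U^\circ)+o(1)=\E\phi_{n,T}(U_n)+o(1).
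\]
To justify the second equality, let $u<u'$. Then $\gamma_{i,u'}$ is the law of
the maximum of independent variables with laws $\gamma_{i,u}$ and
$\gamma_{i,u'-u}$, and the second exceeds the first with probability at most
$1-u/u'$. Hence $\phi_{n,T}(u')-\phi_{n,T}(u)\to0$ as $u'/u\to1$, uniformly in
$n$ and $u$.

Removing the truncation changes the left side by at most $CT^{-\delta}$, by
Lemma \ref{mom}. For small $\delta$, the scaling property of $\Psi$, applied
with the parameters $(1+\delta)\lambda_i$, shows that it changes the right side
by at most
\[
CT^{-\delta}\,\E\big[(U_n/g)^{(1+\delta)(r+\sigma)}\big].
\]
This expectation is bounded. Indeed, in the positive recurrent case
$U_n/g\asymp1$, and in the null recurrent case $r+\sigma\ge0$ and Lemma
\ref{count}(a) applies. Letting $T\to\infty$ gives
$a_n=D\,\E[U_n^r\Psi(U_n)]+o(g^{r+\sigma})$. The main term has order
$g^{r+\sigma}$, by the same moment bound and the tightness in Lemma
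\ref{count}(b).
\end{proof}

Lemma \ref{sub} proves all the assertions of Theorems \ref{main} and \ref{null}
with $\theta<1$. The shrinking argument comes next. For $k\ge\ell$, let
$\eta_i^-(k)$ and $\eta_i^+(k)$ be the minimum and the maximum of
\[
\frac{P_i^{k-1}(a,b)}{p_i^{k-1}\Pi_i(a,b)},\qquad a,b\in S_i .
\]
Both are positive and tend to one as $k\to\infty$.

\begin{lemma}\label{shrink}
Let $\emptyset\ne Q\subset A$, and let $k\in\Z^Q$ satisfy $k_i\ge\ell$ and
$|k|\le n$. Put $m=n-|k|+\ell|Q|$. Let $F_n$ be a fixed nonnegative function of
$(L_j(n))_{j\notin Q}$. Then
\begin{align*}
\E\big[F_n;\ L_i(n)=k_i,\ i\in Q\big]
&\le\prod_{i\in Q}\eta_i^+(k_i)p_i^{k_i}\cdot
\E\Big[F_m\prod_{i\in Q}J_i(m)\Big],\\
\E\big[F_n;\ L_i(n)=k_i,\ i\in Q\big]
&\ge\prod_{i\in Q}\eta_i^-(k_i)p_i^{k_i}\cdot
\E\Big[F_m\prod_{i\in Q}J_i(m);\ L_i(m)<k_i,\ i\in Q\Big].
\end{align*}
\end{lemma}

\begin{proof}
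Consider words of length $n$ in which, for each $i\in Q$, one run of length
$k_i$ in $S_i$ is marked. Replace each marked run by its type, and call the
result a \emph{frame}. Exactly the same frames arise from words of length $m$
with marked runs of length $\ell$. The frame determines all unmarked runs, and
hence the value of $F$.

Sum the probabilities of the marked words of length $n$ with a given frame. A
marked run of type $(a,b)$ contributes the factor $P_i^{k_i-1}(a,b)$, and the
other factors depend only on the frame. For words of length $m$ the other
factors are the same, and the marked run contributes $P_i^{\ell-1}(a,b)$. The
ratio of the two contributions lies between
$\eta_i^-(k_i)p_i^{k_i}w_i(a,b)$ and $\eta_i^+(k_i)p_i^{k_i}w_i(a,b)$. Summing
the product of the weights $w_i$ over all markings of a word of length $m$
gives $\prod_{i\in Q}J_i(m)$.

Every word with $L_i(n)=k_i$, $i\in Q$, has at least one marking. Summing over
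all frames therefore gives the upper bound. For the lower bound, sum only over
the frames whose unmarked runs in $S_i$ are shorter than $k_i$, for each
$i\in Q$. The corresponding words of length $n$ have $L_i(n)=k_i$ and exactly
one marking. Every marking of a word with $L_i(m)<k_i$, $i\in Q$, produces such
a frame.
\end{proof}

Take $F=1$ and ignore the coordinates smaller than $\ell$. This gives, for all
$Q\subset A$ and all nonnegative $k\in\Z^Q$,
\begin{equation}\label{crude}
\P\big(L_i(n)=k_i,\ i\in Q\big)\le
Cn^{|Q|}\,\mathbf 1\{|k|\le n\}\prod_{i\in Q}p_i^{k_i}.
\end{equation}
For $\theta\ge1$, we decompose $M_n(\lambda)=\sum_{Q\subset R}M_n^Q$ according
to the value $Q$ of the random set $\{i\in R:L_i(n)\ge\ell\}$. At most
$n^{|Q|-1}$ vectors $k$ in Lemma \ref{shrink} correspond to a given $m$. Taking
$F_n=Y_n$, we obtain
\begin{equation}\label{MQ}
M_n^\emptyset\le C\,\E Y_n,\qquad
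M_n^Q\le Cn^{|Q|-1}\sum_{m=1}^n\theta^{n-m}\,\E Z_m^Q\quad(Q\ne\emptyset).
\end{equation}
Write $L_R(n)=(L_i(n))_{i\in R}$ and
\[
\mathcal K_n=\{k\in\Z^R:\ k_i\ge\ell,\ |k|\le n\},\qquad m(k)=n-|k|+r\ell .
\]
For $r\ell\le m\le n$, exactly $\binom{n-m+r-1}{r-1}$ elements of
$\mathcal K_n$ have $m(k)=m$. For $m<r\ell$ we have $a_m=0$.

We turn to the critical case. Let $\Delta=\{y\in[0,1]^R:|y|\le1\}$.

\begin{lemma}\label{crit}
Let $\lambda$ be admissible with $\theta=1$. Put $b_m=G(m)^{r+\sigma}$ and
$H_n=n^{r-1}\sum_{m\le n}b_m$. For every bounded $f:\Delta\to\R$,
\[
\E\Big[f\Big(\frac{L_R(n)}n\Big)\prod_{i\in A}e^{\lambda_iL_i(n)}\Big]
=\sum_{k\in\mathcal K_n}f(k/n)\,a_{m(k)}+o(H_n).
\]
In particular,
\begin{equation}\label{conv}
M_n(\lambda)=\sum_{m=1}^n\frac{(n-m)^{r-1}}{(r-1)!}\,a_m+o(H_n).
\end{equation}
\end{lemma}

\begin{proof}
The function $G$ is nondecreasing, subadditive and at least one. So $b_m$ is
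comparable to $b_n$ for $n/2\le m\le n$, and $H_n\ge cn^rb_n$. Lemma \ref{mom}
gives $\E Z_m^Q\le Cb_m$ for all $Q\subset R$. By \eqref{MQ},
$M_n^Q=O(H_n/n)$ for $Q\ne R$.

It remains to compare
\[
\mu_n(k)=\E\Big[\prod_{i\in A}e^{\lambda_iL_i(n)};\ L_R(n)=k\Big]
\]
with $a_{m(k)}$ for $k\in\mathcal K_n$. Both are at most $Cb_{m(k)}$, by Lemmas
\ref{mom} and \ref{shrink}. The vectors with $\min_ik_i\le\sqrt n$ therefore
contribute $O(H_n/\sqrt n)$. Indeed, if $r\ge2$ there are $O(n^{r-3/2})$ of
them for each $m$. If $r=1$ there are at most $\sqrt n$ in all, and they have
$m(k)\ge n-\sqrt n$.

For the other vectors, $\eta_i^\pm(k_i)=1+o(1)$ uniformly. Also, by
\eqref{crude}, $\P(\max_{i\in R}L_i(n)>\sqrt n)\to0$. H\"older's inequality and
Lemma \ref{mom} then give, uniformly in $m\le n$,
\[
\E\big[Z_m^R;\ \max_{i\in R}L_i(m)>\sqrt n\,\big]=o(b_m).
\]
By Lemma \ref{shrink}, $\mu_n(k)=a_{m(k)}+o(b_{m(k)})$ uniformly over these
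$k$. Summation proves the first claim. For \eqref{conv}, take $f=1$ and use
$\binom{n-m+r-1}{r-1}=(n-m)^{r-1}/(r-1)!+O(n^{r-2})$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{null} for $\theta=1$]
Let the chain be positive recurrent. By Lemma \ref{sub},
$a_m\sim Dm^{r+\sigma}\Phi(\ln m)$.

\emph{Case 1: $r+\sigma>-1$.} Here $H_n\asymp n^{2r+\sigma}$. We claim that,
for continuous $f$,
\begin{equation}\label{riemann}
\E\Big[f\Big(\frac{L_R(n)}n\Big)\prod_{i\in A}e^{\lambda_iL_i(n)}\Big]
=Dn^{2r}\!\int_\Delta f(y)(1-|y|)^r\,\Psi\big(n(1-|y|)\big)\,dy
+o(n^{2r+\sigma}).
\end{equation}
The terms with $m(k)\le\epsilon n$ in Lemma \ref{crit} contribute
$O(\epsilon^{r+\sigma+1}n^{2r+\sigma})$, and so does the region
$1-|y|\le\epsilon$ in \eqref{riemann}. The other terms form a Riemann sum, and
the functions $u\mapsto n^{-\sigma}\Psi(nu)=u^\sigma\Phi(\ln n+\ln u)$ are
uniformly bounded and equicontinuous on $[\epsilon,1]$. Letting $n\to\infty$
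and then $\epsilon\to0$ proves \eqref{riemann}. For $f=1$ the main term has
order $n^{2r+\sigma}$, and the substitution $u=1-|y|$ gives the stated formula.

\emph{Case 2: $r+\sigma=-1$.} Here $H_n\asymp n^{r-1}\ln n$. Since
$a_m=O(1/m)$, replacing $(n-m)^{r-1}$ by $n^{r-1}$ in \eqref{conv} costs
$O(n^{r-1})$. It remains to note that
\[
\sum_{m\le n}a_m\sim D\int_0^{\ln n}\Phi(t)\,dt\sim D\,\overline\Phi\ln n .
\]

\emph{Case 3: $r+\sigma<-1$.} Here $H_n\asymp n^{r-1}$ and
$K(\lambda)=\sum_ma_m\in(0,\infty)$. Apply dominated convergence in
\eqref{conv}.

For a null recurrent chain with $\lambda\ge0$, the sequence $b_m$ is
nondecreasing, so $H_n\asymp n^rb_n$. Replacing $a_m$ by
$D\,\E[U_m^r\Psi(U_m)]$ in \eqref{conv} costs $o(H_n)$, by Lemma \ref{sub}. The
resulting sum has order $H_n$, as the terms with $n/2\le m\le3n/4$ show. For a
transient chain, $H_n\asymp n^r$ and $a_m\to a_\infty$, so \eqref{conv} gives
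$M_n(\lambda)\sim a_\infty n^r/r!$.
\end{proof}

The supercritical case uses irreducibility alone, and completes the proofs of
both theorems.

\begin{lemma}\label{super}
If $\theta>1$, then $0<K(\lambda)<\infty$ and
$M_n(\lambda)\sim K(\lambda)\,n^{r-1}\theta^n/(r-1)!$.
\end{lemma}

\begin{proof}
Let $\theta_1<\theta$ be the largest of $1$ and the numbers
$p_ie^{\lambda_i}$, $i\in B$. Summing \eqref{crude} gives
$\E Y_m\le Cm^{2|B|}\theta_1^m$. Hence $\E Z_m^Q\le Cm^{2|A|}\theta_1^m$ for
all $Q\subset R$. So $K(\lambda)$ is finite, and it is positive by
\eqref{word}. By \eqref{MQ}, $M_n^Q=o(n^{r-1}\theta^n)$ for $Q\ne R$.

Split $M_n^R/(n^{r-1}\theta^n)$ according to the value $m$ of $m(L_R(n))$. By
Lemma \ref{shrink}, each $k$ with $m(k)=m$ contributes at most
$C\theta^{n-m}a_m$ to $M_n^R$. So the $m$th part is at most $C\theta^{-m}a_m$,
which is summable. Now fix $m$. There are $(1+o(1))n^{r-1}/(r-1)!$ such vectors
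$k$, and all but $o(n^{r-1})$ of them satisfy $\min_ik_i>\sqrt n>m$. For these
the restriction $L_i(m)<k_i$ is automatic, so each contributes
$(1+o(1))\,\theta^{n-m+r\ell}a_m$, uniformly. The $m$th part thus tends to
$\theta^{r\ell-m}a_m/(r-1)!$, and dominated convergence applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coin}]
Take heads as the only block, with $\ell=1$. Then $\omega=p$, which gives the
subcritical formula. At the critical point $D=q^2$ and $\Psi=1$. In the
supercritical case, counting isolated heads by position gives
$a_m=\sum_{j+j'=m-1}v_jv_{j'}$, where $v_0=1$ and $v_j=q$ for $j\ge1$.
Therefore
\[
K(\lambda)=\Big(1+\frac q{\theta-1}\Big)^2
=\Big(\frac{\theta-p}{\theta-1}\Big)^2.\qedhere
\]
\end{proof}

\section{Large deviations principles}\label{LDP}

As was observed in \cite{KLY} for a coin, the G\"artner--Ellis theorem does not
supply the lower bounds, because the limiting cumulant is not essentially
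smooth. We obtain them from Lemma \ref{shrink}. With $Q=A$ and
$m=n-|k|+\ell|A|$, it gives
\begin{equation}\label{low}
\P\big(L_i(n)=k_i,\ i\in A\big)\ge c\prod_{i\in A}p_i^{k_i}\cdot
\E\Big[\prod_{i\in A}J_i(m);\ L_i(m)<k_i,\ i\in A\Big].
\end{equation}
It suffices to prove Corollaries \ref{near} and \ref{far} for finite $A$. The
Dawson--G\"artner theorem \cite[Theorem 4.6.1]{DZ} then gives the LDP in the
product topology, with the supremum of the finite-dimensional rate functions as
its good rate function. For finite $A$, each rate function is continuous on its
effective domain, which is the closure of its interior. So the lower bounds are
needed only at interior points.

\begin{proof}[Proof of Corollary \ref{near}]
By Theorem \ref{main}, the limit
$\Lambda(s)=\lim_n\ln M_n((s_i\kappa_i)_{i\in A})/\ln n$ exists in
$(-\infty,\infty]$ for every $s\in\R^A$. It equals $\sum_is_i$ when all
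$s_i<1$, and this region contains a neighbourhood of the origin. By
\cite[Theorem 2.3.6(a)]{DZ}, the upper bound for closed sets holds with the
Fenchel--Legendre transform of $\Lambda$. This transform is at least the
supremum of $\sum_is_i(y_i-1)$ over the same region, which is the stated rate
function.

Now let all $y_i>1$, and put $k_i=\lceil y_i\log_{1/p_i}n\rceil$, so that
$m\sim n$. By \eqref{tail}, $\P(L_i(m)\ge k_i)\le Cnp_i^{k_i}\to0$. By Lemma
\ref{count}(b), $J_i(m)/n$ tends to a positive constant. So the right side of
\eqref{low} is at least $c\prod_in^{1-y_i}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{far}]
The upper bound follows from \eqref{crude}, since there are only polynomially
many values of $k$. For the lower bound, let all $y_i>0$ and $|y|<1$, and put
$k_i=\lfloor ny_i\rfloor$. Then $m\to\infty$ and $\P(L_i(m)\ge k_i)\to0$. By
\eqref{word}, the expectation in \eqref{low} stays bounded away from zero.
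\end{proof}

\begin{proof}[Proof of Corollary \ref{sup}]
Write $L_x(n)$ for the longest sojourn at $x$, and put
$\kappa_x=-\ln P(x,x)$ and $\kappa_*=-\ln p_*$. A union bound over the starting
time gives
\begin{equation}\label{union}
\P(L^*(n)\ge k)\le np_*^{k-1}.
\end{equation}
Together with $0\le L^*(n)\le n$, this proves the upper bound in (i). It also
bounds the upper tail in (ii). For the lower tail in (ii), let $0<y<1$ and
choose $x$ with $y\kappa_x/\kappa_*<1$. Since $L^*(n)\ge L_x(n)$, Corollary
\ref{near} shows that $\P(L^*(n)\le y\log_{1/p_*}n)$ decays faster than any
power of $n$. The two tail bounds give the upper bound for closed sets.

For the lower bounds, suppose first that $p_*<1$. For $k<k'$,
\[
\P(k<L^*(n)<k')\ge\P(k<L_x(n)<k')-\P(L^*(n)\ge k').
\]
Let $y$ be interior to the effective domain, let $\delta>0$, and choose $x$
with $y\kappa_x/\kappa_*<y+\delta$. In (i), take $k,k'=(y\mp\delta)n$. The
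first term on the right is at least $e^{-(y\kappa_x+o(1))n}$ by Corollary
\ref{far}, and the second is at most $Cne^{-(y+\delta)\kappa_*n}$ by
\eqref{union}. In (ii), take $k,k'=(y\mp\delta)\log_{1/p_*}n$. The
corresponding bounds are $n^{1-y\kappa_x/\kappa_*+o(1)}$ and
$Cn^{1-y-\delta}$. In both cases the second term is negligible, and we let
$\delta\to0$.

It remains to prove the lower bound in (i) when $p_*=1$. Fix $0<y<1$, an
integer $j\ge1$, a state $x$ with $P(x,x)>0$, and a path of probability
$c_x>0$ which leaves $x$ and returns to it. Consider the trajectory which
reaches $x$ along a fixed path, stays there for $\lfloor yn\rfloor$ steps, and
then alternates the closed path with $j$ steps at $x$. It has
$L^*(n)=yn+O(1)$, and its first $n$ letters have probability at least
$c\,e^{-\kappa_xn}c_x^{\,n/j+1}$. The exponential cost
$\kappa_x+j^{-1}\ln(1/c_x)$ can be made arbitrarily small by choosing first $x$
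and then $j$.
\end{proof}

\section{Exponential functionals}\label{EF}

Formula \eqref{riemann} also describes the passage between the regimes, which
takes place in a window of width $1/n$. We record the case in which all
coordinates are critical.

\begin{corollary}
Let the chain be positive recurrent and $\lambda=\kappa=(\kappa_i)_{i\in A}$,
so that $R=A$. For every $t\in\R^A$,
\[
M_n(\kappa+t/n)\sim D\,n^{2r}\int_\Delta e^{t\cdot y}(1-|y|)^r\,dy .
\]
Under the law with density $\prod_ie^{\kappa_iL_i(n)}/M_n(\kappa)$ with respect
to $\P$, the vector $(L_i(n)/n)_{i\in A}$ converges in distribution to the
Dirichlet law with density $\frac{(2r)!}{r!}(1-|y|)^r$ on $\Delta$.
\end{corollary}

\begin{proof}
Here $B=\emptyset$, $\sigma=0$ and $\Psi=1$. The first claim is
\eqref{riemann} with $f(y)=e^{t\cdot y}$. For the second, divide
\eqref{riemann} by the same formula for $f=1$, and use
$\int_\Delta(1-|y|)^r\,dy=r!/(2r)!$.
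\end{proof}

For Bernoulli trials and $t\ne0$, this reads
\[
\E\exp\Big\{\Big(\ln\frac1p+\frac tn\Big)L(n)\Big\}
\sim q^2n^2\,\frac{e^t-1-t}{t^2}.
\]
Under the critical tilt, the fraction $L(n)/n$ has limiting density $2(1-y)$ on
$[0,1]$.

\section{Open problems}\label{OP}

For the blocks considered here, Theorems \ref{main} and \ref{null} leave one
case open: the chain is recurrent, (M) fails, $\theta\le1$, and some
$\lambda_i$ is negative. Remark \ref{needM} shows that the tail of the return
time can then change the growth rate. Regularly varying return times would be a
natural first case, both for the transform and for the LDP on the logarithmic
scale.

We have also used primitivity through the convergence of $p_i^{-k}P_i^k$ to a
positive matrix. For periodic, reducible or infinite sets of states, this
sequence can oscillate, grow or vanish. It would be of interest to find the
critical exponents in those cases.

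\end{document}
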